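\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\title{Semidefinite Rank-Based Norms and\\ Optimal Variational Formulas for the Rank Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Barbier, Chancelier, De Lara and Paravy bound the rank from below by a variational formula, built on the generalized $r$-rank norms of a source norm, and prove equality for the Frobenius norm. We treat all mixed $\ell_p(\ell_q)$ source norms with $2\le p,q\le\infty$, entrywise norms included. We construct semidefinite $r$-rank norms and show that, for finite $p$ and $q$, the formula equals the rank with either sequence of norms. The new norms are within a factor $O(\sqrt{\min(q,r)})$ of the generalized ones. On the ball of radius $1/2$, the two formulas are within a factor $O(q)$ of each other. Unless $\mathrm{P}=\mathrm{NP}$, no tractable substitute improves on either order.
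\end{abstract}

\section{Introduction}

In \cite{BCDP}, a sequence of generalized $r$-rank norms is attached to any source matrix norm. The main theorem there bounds the rank from below by a convex minimization problem involving these norms, with equality for the Frobenius source norm. Similar formulas hold for the $\ell_0$ pseudonorm \cite{CD}. For unitarily invariant source norms, the $r$-rank norms reduce to vector norms of the singular values \cite{GG}. For the entrywise $\ell_p$ norms with $p\neq2$, the authors of \cite{BCDP} report that they found no explicit expression.

Here, we extend the equality to all $\ell_p(\ell_q)$ source norms with $2\le p,q<\infty$, in a form which only involves explicit semidefinite programs. Once the right norms are defined, the equality is elementary. Most of the work goes into showing that, for all $2\le p,q\le\infty$, these norms are the best tractable substitutes for those of \cite{BCDP}, up to a universal constant: the polynomial-time approximation threshold of the generalized dual $r$-rank norm has order $\sqrt{\min(q,r)}$, whatever $p$ (Corollary~\ref{co:threshold}). For the variational formula itself, on the ball of radius $1/2$, the threshold has order $q$ (Theorem~\ref{th:main}).

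The closest results that we know of concern $r=1$. There, Grothendieck's inequality gives a constant-factor semidefinite approximation \cite{Nesterov,SS,FSS}, and constant-factor hardness is known \cite{BGGLT}. Together with the comparison of max-norm and rank in \cite{LMSS}, this approximation gives a factor $O(\sqrt r)$ for the supremum norm. The rank-constrained Grothendieck problem of \cite{BOV} is a different one, as it bounds the factors of a matrix rather than its entries. The origins of our tools are indicated where they are used.

Sect.~\ref{se:norms} constructs the semidefinite norms and compares them with the generalized ones. Sect.~\ref{se:hard} proves that this comparison cannot be improved in polynomial time. Sect.~\ref{se:var} derives the variational formulas.

\section{Semidefinite rank-based norms}
\label{se:norms}

After the notation in \S\ref{ss:notation}, we define the new norms in \S\ref{ss:def}, and we estimate their distance to the generalized $r$-rank norms in \S\ref{ss:compare}.

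\subsection{Notation}
\label{ss:notation}

Unless otherwise stated, matrices are real, of size $m\times n$, and $d=\min(m,n)$. We write $M_i\in\RR^n$ for the $i$th row of $M$, seen as a column vector, and $\ip MN=\Tr(MN^\T)$. The Frobenius and nuclear norms are $\|\cdot\|_F$ and $\|\cdot\|_{\rm nuc}$. On vectors, $|\cdot|$ is the Euclidean norm and $\|\cdot\|_p$ is the $\ell_p$ norm. We set $[L]=\{1,\dots,L\}$. The letters $c,C$ denote positive universal constants, which may change from line to line.

Given a source norm $\|\cdot\|$ with unit ball $\BB$, and $r\in[d]$, the \emph{generalized dual $r$-rank norm} of \cite{BCDP} is
\[
 \|N\|_{(r),\star}=\max\{\ip NX : X\in\BB,\ \rk X\le r\}.
\]
Its dual $\|\cdot\|_{(r)}$ is the \emph{generalized $r$-rank norm}, whose unit ball is the convex hull of $\{X\in\BB:\rk X\le r\}$. Thus, $\|\cdot\|_{(r)}$ is the largest norm which is at most $\|\cdot\|$ on matrices of rank at most $r$, and it equals $\|\cdot\|$ on these matrices.

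Except in \S\ref{ss:envelope}, the source norm is
\begin{equation}\label{eq:source}
 \|M\|=\|M\|_{p,q}=\big\|(\|M_i\|_q)_{i\in[m]}\big\|_p,\qquad 2\le p,q\le\infty .
\end{equation}
This is the entrywise $\ell_p$ norm if $p=q$. In statements about computation, $p$ and $q$ are fixed, each rational or infinite, whereas $m,n$ vary. To approximate $x\geq0$ \emph{within a factor $\kappa$} is to output a number in $[x,\kappa x]$.

\subsection{Definition of the semidefinite $r$-rank norms}
\label{ss:def}

We combine two programs. The first defines a local max-norm in the sense of \cite{FSS}:
\begin{equation}\label{eq:Gamma}
 \Gamma(M)=\min\Big\{\tfrac12\|\diag A\|_{p/2}+\tfrac12\|\diag B\|_{q/2}:
 \begin{pmatrix}A&M\\M^\T&B\end{pmatrix}\succeq0\Big\}.
\end{equation}
The second uses a relaxed projection matrix, as do the relaxations in \cite{GG,BCP}. For $r\in[d]$, let $\theta_r(M)$ be the minimum of $\|S\|_{p/2,q/2}^{1/2}$ over the $m\times n$ matrices $S$ and the symmetric $n\times n$ matrices $P$ such that, for all $i,j$,
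\begin{equation}\label{eq:theta}
 S_{ij}\ge M_{ij}^2,\qquad P\preceq I,\qquad \Tr P\le r,\qquad
 \begin{pmatrix}P&M_i\\M_i^\T&\sum_{l}S_{il}\end{pmatrix}\succeq0 .
\end{equation}

\begin{proposition}\label{pr:basic}
The functions $\Gamma$ and $\theta_r$ are norms, with the following properties.
\begin{enumerate}
\item[(a)] Every $M$ factors as $M_{ij}=\ip{u_i}{v_j}$, in a Euclidean space, with $\|(|u_i|)_i\|_p\,\|(|v_j|)_j\|_q\le\Gamma(M)$.
\item[(b)] $\Gamma\le\sqrt r\,\|\cdot\|_{(r)}$ and $\|\cdot\|\le\theta_r\le\|\cdot\|_{(r)}$.
\item[(c)] If $p,q<\infty$, then $\theta_r(M)=\|M\|$ if and only if $\rk M\le r$.
\item[(d)] If $p=q=2$, then $\theta_r=\|\cdot\|_{(r)}$.
\end{enumerate}
\end{proposition}

\begin{proof}
First, we consider $\Gamma$. A Gram factorization of an optimal block matrix in \eqref{eq:Gamma} gives~(a). For $\lambda\in\RR_+^m$ and $\mu\in\RR_+^n$, set $M^{\lambda,\mu}=(\sqrt{\lambda_i\mu_j}\,M_{ij})_{ij}$. By the usual semidefinite formula for the nuclear norm, $\|M^{\lambda,\mu}\|_{\rm nuc}$ is the infimum of $\frac12\sum_i\lambda_iA_{ii}+\frac12\sum_j\mu_jB_{jj}$ over the pairs $(A,B)$ in \eqref{eq:Gamma}; zero weights are handled by a decreasing limit. The minimax theorem yields
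\[
 \Gamma(M)=\max_{\lambda,\mu}\|M^{\lambda,\mu}\|_{\rm nuc},
\]
where $\lambda,\mu\ge0$ range over the unit balls of the duals of $\ell_{p/2}$ and $\ell_{q/2}$. Hence $\Gamma$ is a norm. If $\rk M\le r$, then $\|M^{\lambda,\mu}\|_{\rm nuc}\le\sqrt r\|M^{\lambda,\mu}\|_F\le\sqrt r\|M\|$ by H\"older's inequality. This proves the first part of~(b).

Second, the constraints \eqref{eq:theta} are jointly convex and invariant under $(M,S,P)\mapsto(tM,t^2S,P)$, $t\ne0$. They are satisfied by $P=\frac rnI$ and $S_{ij}=\frac nrM_{ij}^2$. So $\theta_r^2$ is finite, convex, even and $2$-homogeneous. As $\theta_r\ge\|\cdot\|$, the function $\theta_r$ is a norm. If $\rk M\le r$, we may take $S_{ij}=M_{ij}^2$ and let $P$ be the orthogonal projection onto the row space, so that $\theta_r(M)=\|M\|$. This completes~(b).

Third, let $p,q<\infty$ and $\theta_r(M)=\|M\|$. An optimal $S$ must satisfy $S_{ij}=M_{ij}^2$. Then $M_iM_i^\T\preceq|M_i|^2P$ and $0\preceq P\preceq I$, which force $PM_i=M_i$ for all $i$. Hence $\rk M\le\Tr P\le r$, and (c) holds.

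Finally, let $p=q=2$, let $(S,P)$ be optimal and set $t_i=\sum_jS_{ij}$. For every $N$,
\[
 \ip NM\le\sum_i\sqrt{t_i\,N_i^\T PN_i}\le\theta_r(M)\sqrt{\Tr(PN^\T N)}\le\theta_r(M)\|N\|_{(r),\star},
\]
because $\|N\|_{(r),\star}^2$ is the sum of the $r$ largest eigenvalues of $N^\T N$. This gives~(d).
\end{proof}

\begin{definition}
For $r\in[d]$, the \emph{semidefinite $r$-rank norm} is
\[
 \|M\|_{[r]}=\max\big\{\theta_r(M),\ \Gamma(M)/\sqrt r\big\}.
\]
\end{definition}

By Proposition~\ref{pr:basic}, we have $\|\cdot\|\le\|\cdot\|_{[r]}\le\|\cdot\|_{(r)}$. Since $\ell_p$ norms with rational or infinite exponent are semidefinite representable \cite{BN}, $\|M\|_{[r]}$ is given by semidefinite programs of polynomial size. For $\|M\|_F\le1$, the programs \eqref{eq:Gamma} and \eqref{eq:theta} have polynomially bounded solutions. They also have feasible points with inverse polynomial slack: $A=2I$, $B=2I$, $P=I/(2n)$, $S_{ij}=4n$. Moreover, $\|M\|_F/\sqrt{mn}\le\|M\|_{[r]}\le\|M\|_{\rm nuc}$. Therefore, the ellipsoid method \cite{GLS} evaluates $\|\cdot\|_{[r]}$ and its dual norm, to any precision, in polynomial time.

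\subsection{Comparison with the generalized $r$-rank norms}
\label{ss:compare}

To bound $\|M\|_{(r)}$ from above, we write $M$ as the mean of a random matrix of rank at most $r$ and of controlled norm. We list the tools in \S\ref{sss:gauss} and give the construction in \S\ref{sss:round}.

\subsubsection{Background on Gaussian vectors and Grothendieck's inequality}
\label{sss:gauss}

Let $z$ be a standard Gaussian vector in $\RR^r$, with law $\gamma_r$, and let $g$ be a standard Gaussian variable. We use the following facts.
\begin{enumerate}
\item[(G1)] If $F$ is $1$-Lipschitz, then $\PP(F(z)>\EE F(z)+t)\le e^{-t^2/2}$ for $t>0$ \cite{Ledoux}.
\item[(G2)] For a closed set $K$, $\EE\exp(\mathrm{dist}(z,K)^2/4)\le1/\gamma_r(K)$ \cite{Maurey}.
\item[(G3)] The $\gamma_r$-measure of a finite intersection of symmetric slabs is at least the product of their measures \cite{Sidak}.
\item[(G4)] For $\ell\ge2$, $(\EE|z|^\ell)^{1/\ell}\le\sqrt{r+\ell}$ and $(\EE|g|^\ell)^{1/\ell}\le\sqrt\ell$.
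\end{enumerate}
We also have
\begin{equation}\label{eq:slab}
 -\log\PP(|g|\le x)\le2(\sqrt\ell/x)^\ell,\qquad x>0,\ \ell\ge2 .
\end{equation}
Indeed, for $x\ge1$, the left side is at most $2\PP(|g|>x)$, and Markov's inequality applies. For $x<1$, it is at most $\log(4/x)\le4/x$.

Grothendieck's inequality \cite{Pisier} states that, for vectors $u_i,v_j$ of length at most one, the matrix $(\ip{u_i}{v_j})_{ij}$ is $K_G$ times a convex combination of rank-one matrices with entries $\pm1$, where $K_G<2$ is universal.

\subsubsection{Unbiased rank reduction}
\label{sss:round}

The logarithmic term below is that of the bipartite Johnson--Lindenstrauss lemma of Alon and Klartag \cite[Theorem~1.2]{AK}, who also rely on Gaussian correlation. An approximation of $M$ is not enough for us, since the mean must be exactly $M$. We obtain this from a reflection symmetry.

\begin{lemma}\label{le:round}
There are universal constants $r_1\ge100$ and $C_0$ with the following property. Let $u_1,\dots,u_m,v_1,\dots,v_n$ be vectors of a Euclidean space $E$. Set $Vu=(\ip u{v_j})_{j\in[n]}$ and $\beta=\|(|v_j|)_j\|_q$. Let $r$ be an integer such that $r_1\le r\le n$ and $s=\min\{q,\log(en/r)\}\le r$. Then there is a random matrix $X$ of rank at most $r$, with rows in the range of $V$, such that, for all $i$,
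\[
 \EE X_i=Vu_i\qquad\text{and}\qquad \|X_i\|_q\le\|Vu_i\|_q+C_0\sqrt{s/r}\,\beta\,|u_i|\quad\text{almost surely}.
\]
\end{lemma}

\begin{proof}
We may assume that $\beta=1$. Note that $s\ge1$. Let $G:E\to\RR^r$ have independent standard Gaussian entries. Fix a unit vector $u\in E$ and set
\[
 z=Gu,\qquad w_j=G(v_j-\ip u{v_j}u),\qquad K=\big\{y\in\RR^r:\|(\ip y{w_j})_j\|_q\le t\big\},
\]
where $t=100\sqrt{sr}$. The vector $z$ has law $\gamma_r$ and is independent of $w=(w_j)_j$.

First, we show that $\gamma_r(K)\ge e^{-r/100}$ with probability at least $1-e^{-r/2}$. If $s=q$, set $F=\|(|w_j|)_j\|_q$. Otherwise, set $\hat w_j=w_j/|v_j|$ (zero if $v_j=0$) and $F=(\frac1n\sum_j|\hat w_j|^{2s})^{1/(2s)}$. In both cases, $F$ is a $1$-Lipschitz function of $G$, and $\EE F\le\sqrt{3r}$ by (G4). By (G1), the event $F\le3\sqrt r$ has probability at least $1-e^{-r/2}$. Suppose that it occurs. If $s=q$, the $\gamma_r$-mean of $y\mapsto\|(\ip y{w_j})_j\|_q$ is at most $\sqrt qF\le t/2$, so that $\gamma_r(K)\ge1/2\ge e^{-r/100}$. Otherwise, $K$ contains the intersection of the slabs $|\ip y{\hat w_j}|\le t$. Then (G3) and \eqref{eq:slab} give
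\[
 -\log\gamma_r(K)\le2n\big(\sqrt{2s}\,F/t\big)^{2s}\le2n\,(18\cdot10^{-4})^s\le2n\,(200e)^{-s}\le r/100 .
\]

Second, let $y$ be the point of $K$ nearest to $z$. As $K$ is convex and contains $0$, we have $\ip yz\ge|y|^2$. By the first step and (G2), $\PP(|z-y|>\sqrt r/2)\le e^{-r/2}+e^{r/100-r/16}$. Also $\PP(|z|<3\sqrt r/4)\le e^{-cr}$. Hence the event $\mathcal E=\{\ip yz\ge r/16\}$ has a probability $\varrho$ such that $1/\varrho\le1+r^{-1/2}$, provided $r_1$ is large enough.

Third, we define $\xi(u)=0$ outside $\mathcal E$ and, on $\mathcal E$,
\[
 \xi(u)=\frac{VG^\T y}{\varrho\,\ip yz}=\frac1\varrho\Big(Vu+\frac{(\ip y{w_j})_j}{\ip yz}\Big).
\]
The reflection $(z,w)\mapsto(z,-w)$ preserves the law of $(z,w)$. It leaves $K$, $y$ and $\mathcal E$ unchanged, and it changes the sign of the last fraction. Thus $\EE\xi(u)=Vu$. Since $\|Vu\|_q\le1$, we also have
\[
 \|\xi(u)\|_q\le(1+r^{-1/2})\big(\|Vu\|_q+16t/r\big)\le\|Vu\|_q+C_0\sqrt{s/r}.
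\]
We take $X_i=|u_i|\,\xi(u_i/|u_i|)$, or $X_i=0$ if $u_i=0$, with the same $G$ for all $i$. All rows lie in the range of $VG^\T$, which has dimension at most $r$.
\end{proof}

\begin{proposition}\label{pr:compare}
For $r\in[d]$, set $s_r=\min\{q,r,\log(en/r)\}$. Then, for every $M$,
\begin{equation}\label{eq:compare}
 \|M\|_{[r]}\le\|M\|_{(r)}\le\|M\|+C\sqrt{s_r/r}\;\Gamma(M)\le(1+C\sqrt{s_r})\,\|M\|_{[r]} .
\end{equation}
\end{proposition}

\begin{proof}
Only the middle inequality needs a proof. Factor $M$ as in Proposition~\ref{pr:basic}(a). If Lemma~\ref{le:round} applies, it gives $X$ with $\EE X=M$, $\rk X\le r$ and $\|X\|\le\|M\|+C_0\sqrt{s_r/r}\,\Gamma(M)$. We conclude from $\|M\|_{(r)}\le\EE\|X\|_{(r)}=\EE\|X\|$.

Otherwise, $s_r/r\ge1/r_1$. By Grothendieck's inequality, $M/K_G$ is a convex combination of matrices $(\varepsilon_i\varepsilon'_j|u_i||v_j|)_{ij}$, with signs $\varepsilon_i,\varepsilon_j'$. Each has rank at most one and norm at most $\Gamma(M)$. Hence
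\begin{equation}\label{eq:groth}
 \|M\|_{(r)}\le\|M\|_{(1)}\le K_G\,\Gamma(M),
\end{equation}
which suffices.
\end{proof}

\section{Hardness of rank-based norms}
\label{se:hard}

We gather three tools in \S\ref{ss:tools}. In \S\ref{ss:reduction}, we use them to show that the order $\sqrt{\min(q,r)}$ cannot be improved in polynomial time.

\subsection{Background on unique games, moments and invariance}
\label{ss:tools}

A \emph{unique game} with $L$ labels is a bipartite multigraph on $U\cup W$ whose edges $(u,w,\pi)$ carry permutations $\pi$ of $[L]$. Its \emph{value} is the maximum, over labelings $\ell:U\cup W\to[L]$, of the probability that $\pi(\ell(w))=\ell(u)$ for a random edge. The 2-to-2 Games Theorem \cite{DKKMS,KMS} has the following unconditional consequence.
\begin{enumerate}
\item[(UG)] For every $\delta\in(0,1/3)$, there is $L$ such that it is NP-hard to distinguish unique games with $L$ labels of value at least $1/3$ from those of value at most $\delta$.
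\end{enumerate}
We split each $w\in W$ into $\deg w$ copies and share the probability of each edge equally among these copies. This preserves the value. So we may assume that the endpoint $w$ of a random edge is uniform on $W$.

The next lemma, with its proof, is the even case of an inequality of Lata\l a and Nayar \cite{LN}.

\begin{lemma}\label{le:LN}
Let $b$ be a random vector whose support is finite and spans $\RR^r$, and let $h\ge1$ be an integer. Set $\|\alpha\|_Z=(\EE\ip\alpha b^{2h})^{1/(2h)}$, with dual norm $\|\cdot\|_{Z^*}$. Then
$(\EE\|b\|_{Z^*}^{2h})^{1/(2h)}\le\sqrt{e(1+r/h)}$.
\end{lemma}

\begin{proof}
The variables $\ip\alpha b^h$ span a subspace of $L^2$ of dimension at most $\binom{r+h-1}h\le(e(1+r/h))^h$. Let $(\phi_i)$ be an orthonormal basis of it. By the Cauchy--Schwarz inequality, $\ip\alpha b^{2h}\le\|\alpha\|_Z^{2h}\sum_i\phi_i^2$ pointwise. Hence $\|b\|_{Z^*}^{2h}\le\sum_i\phi_i^2$, and we take expectations.
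\end{proof}

Let $\Omega$ be a finite set with the uniform probability. Let $\chi_0=1,\chi_1,\dots,\chi_{|\Omega|-1}$ be an orthonormal basis of $L^2(\Omega)$, and $\chi=(\chi_i)_{i\ge1}$. A function $f:\Omega^L\to\RR^r$ expands as $f(x)=\sum_\sigma\hat f(\sigma)\prod_l\chi_{\sigma_l}(x_l)$. Let $|\sigma|$ be the number of nonzero entries of $\sigma$. For blocks $\zeta_1,\dots,\zeta_L\in\RR^{|\Omega|-1}$, and for an integer $D$, we set
\[
 Q_f(\zeta)=\sum_\sigma2^{-|\sigma|}\hat f(\sigma)\prod_{l:\,\sigma_l\ne0}\zeta_{l,\sigma_l},
 \qquad I_l(f)=\sum_{\sigma_l\ne0,\ |\sigma|\le D}|\hat f(\sigma)|^2 .
\]
Each $\sqrt{I_l}$ is a seminorm, and $\sum_lI_l(f)\le D\,\EE|f|^2$. We need the following form of the invariance principle of Mossel, O'Donnell and Oleszkiewicz \cite{MOO}, and we follow their proof.

\begin{lemma}\label{le:inv}
Given $\Omega$, $r_0$ and $B$, there exist $D$ and $\tau>0$ such that the following holds for all $L$ and $r\le r_0$. Let $\|\cdot\|_Z\le\sqrt{r_0}\,|\cdot|$ be a norm on $\RR^r$, and let $f:\Omega^L\to\RR^r$ satisfy $\EE|f|^2\le B$ and $\max_lI_l(f)\le\tau$. Then, for independent standard Gaussian blocks $g=(g_1,\dots,g_L)$,
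\[
 (\EE\|Q_f(g)\|_Z^2)^{1/2}\le(\EE\|f\|_Z^2)^{1/2}+1 .
\]
\end{lemma}

\begin{proof}
Let $\zeta_l=\chi(x_l)$, with $x$ uniform. Then $Q_f(\zeta)=\EE[f(x')\mid x]$, where $x'$ is obtained by resampling each coordinate of $x$ with probability $1/2$. Hence $\EE\|Q_f(\zeta)\|_Z^2\le\EE\|f\|_Z^2$.

Choose $D$ with $2^{-D}\sqrt{r_0B}\le1/4$, and let $Q$ be the part of $Q_f$ of degree at most $D$. For both inputs $\zeta$ and $g$, the monomials are orthonormal, so that $(\EE\|Q_f-Q\|_Z^2)^{1/2}\le1/4$. It remains to prove that
\begin{equation}\label{eq:inv}
 \big|\EE\|Q(g)\|_Z^2-\EE\|Q(\zeta)\|_Z^2\big|\le1/4 .
\end{equation}
Below, $A_1,A_2,A_3$ and $T$ depend only on $\Omega,r_0,B$. Consider any input whose $l$th block is either $\zeta_l$ or $g_l$, for each $l$. By hypercontractivity \cite[Sect.~3]{MOO}, every polynomial $Q'$ of the above multilinear form and of degree at most $D$ satisfies $\EE|Q'|^4\le A_1(\EE|Q'|^2)^2$. So, for $T$ large, replacing $\|\cdot\|_Z^2$ by $\min(\|\cdot\|_Z^2,T)$ changes each expectation in \eqref{eq:inv} by at most $1/32$. The truncated function is $2\sqrt{r_0T}$-Lipschitz. By convolution, it is uniformly within $1/32$ of a smooth function $\psi$ whose third derivatives are bounded by $A_2$.

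Now replace $\zeta_l$ by $g_l$, one block at a time. The part of $Q$ involving block $l$ is linear in this block and has second moment at most $I_l(f)$. The blocks $\zeta_l$ and $g_l$ have the same first two moments. By Taylor's formula and hypercontractivity, step $l$ changes $\EE\psi(Q)$ by at most $A_3I_l(f)^{3/2}$. The total change is at most $A_3\sqrt\tau DB$, which is at most $1/8$ for $\tau$ small. This gives \eqref{eq:inv}.
\end{proof}

\subsection{Approximation threshold of the generalized dual $r$-rank norms}
\label{ss:reduction}

Our reduction has the two-neighbor form of \cite{KKMO}, with a signed test as in \cite{RS}. The test is built from a Hadamard matrix. It takes large values of both signs, whereas its Gaussian counterpart is a probability measure. For an $n\times n$ matrix, we denote by $\|X\|^{\rm av}_{p,q}=n^{-1/p-1/q}\|X\|_{p,q}$ the norm computed with averages. It is nondecreasing in $p$ and in $q$.

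\begin{proposition}\label{pr:gap}
Let $k$ be a power of $4$, and let $h\ge2$ and $r_0\ge1$ be integers. There is a polynomial-time map from Boolean formulas to square rational matrices $N$ with the following properties.
\begin{enumerate}
\item[(a)] If the formula is satisfiable, then $\ip NX\ge\sqrt k/36$ for some $X$ with entries $\pm1$ and rank at most $k$.
\item[(b)] If it is not, then every $X$ of rank $r$ with $\|X\|^{\rm av}_{2,2h}\le1$ satisfies $\ip NX\le\sqrt r$ and, if $r\le r_0$, also $\ip NX\le9\sqrt{1+r/h}$.
\end{enumerate}
\end{proposition}

\begin{proof}
We start from a game given by (UG), for a value $\delta=\delta(k,r_0)$ chosen below.

First, we construct $N$. Let $H_k$ be the Sylvester--Hadamard matrix of order $k$, let $\Omega=[2k]$, and set
\[
 H=\begin{pmatrix}1&-1\\-1&1\end{pmatrix}\otimes H_k,\qquad
 J(x,y)=\prod_{l=1}^L\Big(1+\frac{\sqrt k}4H(x_l,y_l)\Big),\qquad x,y\in\Omega^L .
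\]
The matrix $H$ has entries $\pm1$, rank $k$, zero row and column sums, and operator norm $2\sqrt k$. Draw the endpoint $u\in U$ of a random edge and, conditionally on $u$, two independent edges $(u,w,\pi)$ and $(u,w',\pi')$. Draw $x,y\in\Omega^L$ uniformly and independently, and write $(x\circ\pi)_l=x_{\pi(l)}$. The rows and columns of $N$ are indexed by $W\times\Omega^L$, and $N$ is defined by
\[
 \ip NX=\EE\big[J(x,y)\,X\big((w,x\circ\pi),(w',y\circ\pi')\big)\big]\qquad\text{for all }X.
\]
As $k$ and $L$ are constants, $N$ is computed in polynomial time.

Second, we prove (a). Given a labeling $\ell$ of value at least $1/3$, take $X((w,x),(w',y))=H(x_{\ell(w)},y_{\ell(w')})$. The expectation of $J(x,y)H(x_l,y_{l'})$ is $\sqrt k/4$ if $l=l'$, and zero otherwise. Therefore
\[
 \ip NX=\frac{\sqrt k}4\,\PP\big(\pi(\ell(w))=\pi'(\ell(w'))\big)
 \ge\frac{\sqrt k}4\,\EE_u\Big[\PP\big(\pi(\ell(w))=\ell(u)\mid u\big)^2\Big]\ge\frac{\sqrt k}{36}.
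\]

Third, we pass to Gaussian variables. By the properties of $H$, we can write $\sqrt kH(i,j)=\ip{\chi(i)}{O\chi(j)}$ for $i,j\in\Omega$, where $O$ has operator norm one. Hence there are independent jointly Gaussian pairs $(g_l,g_l')$ of standard Gaussian vectors with $\EE[g_l(g_l')^{\T}]=O$. Checking on products of basis functions, we find that
\[
 \EE\big[J(x,y)\ip{f(x)}{f'(y)}\big]=\EE\ip{Q_f(g)}{Q_{f'}(g')}\qquad\text{for all }f,f':\Omega^L\to\RR^r .
\]
Let $X$ be as in (b), with $r\ge1$. Write $X(i,j)=\ip{a(i)}{b(j)}$ with $a,b:W\times\Omega^L\to\RR^r$, seen as random vectors under the uniform probability. Set $a_u(x)=\EE[a(w,x\circ\pi)\mid u]$ for fixed $x$, and define $b_u$ likewise. Then
\begin{equation}\label{eq:gaussform}
 \ip NX=\EE_u\,\EE\ip{Q_{a_u}(g)}{Q_{b_u}(g')} .
\end{equation}
We have $\EE|Q_f(g)|^2\le\EE|f|^2$ for every $f$. Moreover, as $(w,x\circ\pi)$ is uniform, Jensen's inequality gives
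\begin{equation}\label{eq:jensen}
 \EE_u\EE\,\varphi(a_u)\le\EE\,\varphi(a),\qquad \EE_u\EE\,\varphi(b_u)\le\EE\,\varphi(b)\qquad\text{for every convex }\varphi .
\end{equation}
The singular value decomposition provides a factorization with $\EE|a|^2=\EE|b|^2\le\sqrt r\,\|X\|_{2,2}^{\rm av}$. Thus \eqref{eq:gaussform} yields $\ip NX\le\sqrt r$.

Fourth, let $r\le r_0$, and let the game have value at most $\delta$. Let $\|\cdot\|_Z$ be the norm attached to $b$ in Lemma~\ref{le:LN}. Then $\EE\|a\|_Z^2=(\|X\|^{\rm av}_{2,2h})^2\le1$. By John's theorem, after a linear change of coordinates for $a$ and the dual change for $b$, we have
\[
 |\cdot|\le\|\cdot\|_Z\le\sqrt r\,|\cdot|,\qquad |\cdot|/\sqrt r\le\|\cdot\|_{Z^*}\le|\cdot| .
\]
We keep these two norms fixed and divide $b$ by $\sqrt{e(1+r/h)}$. As $h\ge2$, we now have
\[
 \EE|a|^2\le\EE\|a\|_Z^2\le1,\qquad \EE\|b\|_{Z^*}^4\le1,\qquad \EE|b|^4\le r_0^2 .
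\]
Since $5\sqrt e<9$, it suffices to bound the right side of \eqref{eq:gaussform} by $5$.

Take $B=4r_0^3$, and $D,\tau$ from Lemma~\ref{le:inv}. Call $u$ \emph{good} if both $f=a_u$ and $f=b_u$ satisfy $\EE|f|^2\le B$ and $\max_lI_l(f)\le\tau$, and \emph{bad} otherwise. To show that bad vertices are rare, we label each $u$ by an index $\ell(u)$ maximizing $I_l(a_u)$. We set $T_w=\sum_lI_l(a(w,\cdot))$ and give $w$ the label $l$ with probability $I_l(a(w,\cdot))/T_w$, or any label if $T_w=0$. This random labeling has expected value at most $\delta$. By the triangle and Cauchy--Schwarz inequalities,
\[
 \EE_u\max_l\sqrt{I_l(a_u)}\le\EE\sqrt{I_{\pi^{-1}(\ell(u))}(a(w,\cdot))}\le\sqrt{\delta\,\EE T_w}\le\sqrt{\delta D\,\EE|a|^2}.
\]
The same holds for $b$. By Markov's inequality,
\[
 \PP(u\text{ is bad})\le2r_0/B+2\sqrt{\delta Dr_0/\tau}\le r_0^{-2},
\]
where we choose $\delta$ so that the last inequality holds.

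By H\"older's inequality and \eqref{eq:jensen}, the bad vertices contribute to \eqref{eq:gaussform} at most
\[
 (\EE|a|^2)^{1/2}(\EE|b|^4)^{1/4}\,\PP(u\text{ is bad})^{1/4}\le1 .
\]
By Lemma~\ref{le:inv}, applied to $Z$ and to $Z^*$, and by \eqref{eq:jensen}, the good vertices contribute at most
\[
 \EE_u\Big[\big((\EE\|a_u\|_Z^2)^{1/2}+1\big)\big((\EE\|b_u\|_{Z^*}^2)^{1/2}+1\big)\Big]\le4 .
\]
The sum is at most $5$, as required.
\end{proof}

\begin{corollary}\label{co:threshold}
Fix $p,q$ and $r$. The norm $\|N\|_{(r),\star}$ can be approximated in polynomial time within a factor $C\sqrt{\min(q,r)}$. It is NP-hard to approximate it within any factor $\kappa$ with $1\le\kappa\le c\sqrt{\min(q,r)}$.
\end{corollary}

\begin{proof}
For the first claim, evaluate the dual of $\|\cdot\|_{[r]}$ and use \eqref{eq:compare}. For the second, we may assume that $\min(q,r)\ge4$, by taking $c\le1/2$. Apply Proposition~\ref{pr:gap} with $r_0=r$, $h=\lfloor\min(q,r)/2\rfloor$ and $r/4<k\le r$. The number $n^{1/p+1/q}\|N\|_{(r),\star}$ is at least $\sqrt r/72$ in case (a), and at most $9\sqrt{2r/h}$ in case (b). The ratio of these bounds exceeds $c\sqrt{\min(q,r)}$ for $c$ small.
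\end{proof}

\section{Variational formulas for the rank function}
\label{se:var}

We recall the formula of \cite{BCDP} in \S\ref{ss:envelope}. We state and prove the main theorem in \S\ref{ss:main}.

\subsection{Capra-biconjugate and convex envelope}
\label{ss:envelope}

In this subsection, the source norm is arbitrary. Let $\nu=(\nu_r)_{r\in[d]}$ be norms such that $\|\cdot\|\le\nu_r\le\|\cdot\|_{(r)}$. For $M\in\BB$, we set
\begin{equation}\label{eq:V}
 \mathcal V_\nu(M)=\min\Big\{\sum_{r=1}^d r\,\nu_r(M^{(r)}) : \sum_{r=1}^dM^{(r)}=M,\ \sum_{r=1}^d\nu_r(M^{(r)})\le1\Big\}.
\end{equation}
This function is convex. We denote it by $\cR$ when $\nu_r=\|\cdot\|_{(r)}$ for all $r$. By \cite{BCDP}, the Capra-biconjugate of the rank at $M\ne0$ is $\cR(M/\|M\|)$. The main theorem of \cite{BCDP} reads $\rk M\ge\cR(M/\|M\|)$, with equality for the Frobenius norm. Item (a) below says that $\cR$ is the convex envelope of the rank on $\BB$, which is known (see \cite[Theorem~7]{BCD}).

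\begin{proposition}\label{pr:V}
Let $M\in\BB$.
\begin{enumerate}
\item[(a)] We have $\mathcal V_\nu(M)\le\cR(M)\le\rk M$. There is a random matrix $X\in\BB$, with finitely many values, such that $\EE X=M$ and $\EE\rk X\le\cR(M)$.
\item[(b)] If $M$ is an extreme point of $\BB$, then $\mathcal V_\nu(M)=\min\{r:\nu_r(M)=1\}$ and $\cR(M)=\rk M$.
\end{enumerate}
\end{proposition}

\begin{proof}
Decreasing the norms enlarges the feasible set in \eqref{eq:V} and lowers the cost, so $\mathcal V_\nu\le\cR$. A single nonzero block gives $\cR\le\rk$. For a feasible decomposition, set $t_r=\nu_r(M^{(r)})$. Then
\begin{equation}\label{eq:mix}
 M=\sum_{r:\,t_r>0}t_r\,\frac{M^{(r)}}{t_r}+\Big(1-\sum_rt_r\Big)\,0
\end{equation}
is a convex combination of points of $\BB$. If $\nu_r=\|\cdot\|_{(r)}$, each $M^{(r)}/t_r$ is in turn a convex combination of matrices of $\BB$ of rank at most $r$. An optimal decomposition thus gives $X$.

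Let $M$ be extreme. Then $X=M$, so $\cR(M)=\rk M$. Also, \eqref{eq:mix} forces $\sum_rt_r=1$, and $M^{(r)}/t_r=M$ whenever $t_r>0$; for these $r$, we have $\nu_r(M)=1$. Hence $\mathcal V_\nu(M)\ge\min\{r:\nu_r(M)=1\}$, and a single block attains this value.
\end{proof}

\subsection{Exact and optimal semidefinite formula}
\label{ss:main}

We return to the source norm \eqref{eq:source}, and we denote by $\cS$ the function \eqref{eq:V} for $\nu_r=\|\cdot\|_{[r]}$. Consider a family $F$ of functions on $\frac12\BB$, one for each size $(m,n)$. We call it \emph{tractable} if, given a rational matrix $N$ and an integer $t\ge1$, one can approximate
\begin{equation}\label{eq:tract}
 \sup\big\{\ip NM : M\in\tfrac12\BB,\ F(M)\le t\big\}
\end{equation}
within a factor $2$ in polynomial time.

\begin{theorem}\label{th:main}
Let the source norm be $\|\cdot\|=\|\cdot\|_{p,q}$, with $2\le p,q\le\infty$.
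\begin{enumerate}
\item[(i)] \emph{Exactness.} For every $M\ne0$, we have $\rk M\ge\cR(M/\|M\|)\ge\cS(M/\|M\|)$. If $p,q<\infty$, both inequalities are equalities. In particular,
\begin{equation}\label{eq:main}
 \rk M=\frac1{\|M\|}\ \min_{\substack{M^{(1)}+\dots+M^{(d)}=M\\ \sum_r\|M^{(r)}\|_{[r]}\le\|M\|}}\ \sum_{r=1}^dr\,\|M^{(r)}\|_{[r]} .
\end{equation}
If $\max(p,q)=\infty$ and $d\ge2$, the first inequality is strict for some $M$.
\item[(ii)] \emph{Accuracy.} If $\|M\|<1$, then, with $\Gamma=\Gamma(M)$,
\[
 \max(\Gamma,\Gamma^2)\le\cS(M)\le\cR(M)\le\frac{C\min\{q,\log(en)\}}{(1-\|M\|)^2}\,\max(\Gamma,\Gamma^2).
\]
In particular, $\cS\le\cR\le C\min\{q,\log(en)\}\,\cS$ on $\frac12\BB$. If $q=2$, then $\cS\le\cR\le C\cS$ on the whole of $\BB$.
\item[(iii)] \emph{Optimality.} The family $\cS$ is tractable. Unless $\mathrm P=\mathrm{NP}$, no tractable family $F$ satisfies $F\le\cR\le\kappa F$ on $\frac12\BB$ with a finite constant $\kappa$ such that $1\le\kappa\le cq$. For $q=\infty$, this excludes every constant.
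\end{enumerate}
\end{theorem}

For $p=q=2$, formula \eqref{eq:main} is the equality of \cite{BCDP}, by Proposition~\ref{pr:basic}(d).

\begin{proof}
First, we prove (i). The inequalities come from Proposition~\ref{pr:V}(a). For finite $p,q$, the source norm is strictly convex, so every matrix of norm one is extreme in $\BB$. The equalities then follow from Proposition~\ref{pr:V}(b) and Proposition~\ref{pr:basic}(b),(c). For the last claim, we use the convexity of $\cR$ and $2\times2$ matrices padded with zeros. If $q=\infty$, the identity is the midpoint of $\left(\begin{smallmatrix}1&1\\1&1\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$, which have rank one and the same norm as the identity. If $p=\infty$, then $\diag(1,\frac12)$ is the midpoint of $\diag(1,0)$ and $\diag(1,1)$, and all three have norm one.

Second, we prove the chain in (ii). For a decomposition which is optimal for $\cS(M)$, set $t_r=\|M^{(r)}\|_{[r]}$. As $\sum_rt_r\le1$, we have
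\[
 \Gamma\le\sum_r\sqrt r\,t_r\le\min\big\{\cS(M),\sqrt{\cS(M)}\big\},
\]
which is the lower bound. If $K_G\Gamma\le1$, then $\|M\|_{(1)}\le1$ by \eqref{eq:groth}, so $\cR(M)\le\|M\|_{(1)}\le K_G\Gamma$. Otherwise, set $s=\min\{q,\log(en)\}$, $\varepsilon=1-\|M\|$ and $r=\lceil C^2s\Gamma^2/\varepsilon^2\rceil$, with $C$ as in \eqref{eq:compare}. Either $r\ge d$, or $\|M\|_{(r)}\le1$ by \eqref{eq:compare}. In both cases, $\cR(M)\le r\le(C^2+K_G^2)\,s\Gamma^2/\varepsilon^2$.

Third, let $q=2$. Fix an integer $C_1\ge\max(r_1,8C_0^2)$. By \eqref{eq:mix} and the convexity of $\cR$, it suffices to show that $\theta_r(M)\le1$ implies $\cR(M)\le(4+C_1)r$. We may assume that $(4+C_1)r<d$. Let $(S,P)$ be optimal in \eqref{eq:theta}. Then $M_i=P^{1/2}u_i$ with $|u_i|^2\le\sum_jS_{ij}$, so that $\|(|u_i|)_i\|_p\le1$. Let $\Pi$ be the spectral projection of $P$ for the eigenvalues greater than $1/4$; its rank is at most $4r$. The matrix $V=P^{1/2}(I-\Pi)$ has operator norm at most $1/2$, and $\|V\|_F\le\sqrt r$. We apply Lemma~\ref{le:round}, with rank $C_1r$, to the rows of $V$ and to the vectors $u_i'=(I-\Pi)u_i$. We obtain a random matrix $Y$ with rows in $\ker\Pi$, such that $\EE Y_i=Vu_i'$ and
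\[
 |Y_i|\le\big(\tfrac12+C_0\sqrt{2/C_1}\big)|u_i'|\le|u_i'| .
\]
Set $X_i=P^{1/2}\Pi u_i+Y_i$. Then $\EE X=M$ and $\rk X\le(4+C_1)r$. By orthogonality, $|X_i|\le|u_i|$, so that $X\in\BB$. Hence $\|M\|_{((4+C_1)r)}\le1$, and the claim follows.

Fourth, we prove (iii). For $F=\cS$, problem \eqref{eq:tract} maximizes a linear form over the tuples $(M^{(r)})_r$ such that
\[
 \sum_r\|M^{(r)}\|_{[r]}\le1,\qquad\sum_rr\|M^{(r)}\|_{[r]}\le t,\qquad\Big\|\sum_rM^{(r)}\Big\|\le\tfrac12 .
\]
By \S\ref{ss:def}, this convex body has a polynomial-time weak membership test, and it lies between two centered Euclidean balls of inverse polynomial and polynomial radii. So $\cS$ is tractable \cite{GLS}.

Now let $F$ be tractable, with $F\le\cR\le\kappa F$ on $\frac12\BB$ and $1\le\kappa\le2^{-26}q$. Apply Proposition~\ref{pr:gap} with $k=2^{24}$, $h=\lceil\kappa k\rceil$ and $r_0=h^2$; note that $2h\le q$. Set $\omega=n^{1/p+1/q}$, and let $v$ be the value of \eqref{eq:tract} for $t=k$.

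In case (a), the matrix $M=X/(2\omega)$ has norm $1/2$ and $F(M)\le\rk M\le k$. Hence $\omega v\ge\sqrt k/72>56$.

In case (b), every $X\in\BB$ satisfies $\|\omega X\|^{\rm av}_{2,2h}\le1$. Since $\sqrt r\le r/h$ for $r>h^2$, we get $\omega\ip NX\le9(1+\rk X/h)$, whatever the rank of $X$. By Proposition~\ref{pr:V}(a),
\[
 \omega\ip NM\le9\big(1+\cR(M)/h\big)\qquad\text{for all }M\in\BB .
\]
If $M\in\frac12\BB$ and $F(M)\le k$, then $\cR(M)\le\kappa k\le h$. Hence $\omega v\le18$.

An approximation of $v$ within a factor $2$ separates the two cases, so $\mathrm P=\mathrm{NP}$.
\end{proof}

\section{Conclusion}

The variational expression of the rank in \cite{BCDP} extends from the Frobenius norm to all $\ell_p(\ell_q)$ norms with $2\le p,q<\infty$, and it can be written with semidefinite norms. Unless $\mathrm P=\mathrm{NP}$, the resulting losses, $\sqrt{\min(q,r)}$ for the norms and $q$ for the convex envelope on $\frac12\BB$, have the best possible order among bounds independent of the matrix size (Corollary~\ref{co:threshold} and Theorem~\ref{th:main}).

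We have not optimized the universal constants, and we do not claim that the logarithmic terms are optimal. For $2<q<\infty$, we do not know whether a tractable convex function can stay within a dimension-free factor of $\cR$ up to the boundary of $\BB$, as $\cS$ does for $q=2$.

\end{document}
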